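\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ton}{T_{\text{on}}}
\newcommand{\Toff}{T_{\text{off}}}
\newcommand{\Vt}{V_{\text{trig}}}
\newcommand{\Vov}{V_{\text{ov}}}

\begin{document}
\title{Exact Interference Limits of Current-Mode Control Conditioned by a Saturating, Leaky Comparator or by a Low-Pass Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Avestruz gave a sufficient condition under which a slow comparator, modeled as a linear and lossless integrator, stabilizes a current control loop against sensor interference. This article extends their theorem to comparators that saturate and leak, and determines the exact stability boundary for interference that repeats every cycle and is constrained only in amplitude. The boundary is a maximum over one scalar. On one side of it the loop is globally asymptotically stable. On the other side some band-limited interference destroys global stability, provided that the on time exceeds the worst-case comparator delay. Saturation imposes a limit that the linear model does not show: for a lossless bipolar input stage under constant off-time control without slope compensation, that limit is the thermal voltage. A closed-form necessary and sufficient condition is also proven for constant off-time control with a first-order filter and no on-time limits.
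\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{eak} current-mode control ends each on interval at a threshold crossing, so interference on the current sensor enters the feedback loop and can produce subharmonics. The control conditioning framework of Cui and Avestruz \cite{part1,part2} counters this with slope compensation, low-pass filtering, or comparator overdrive delay. For the last method, \cite[Theorem~4]{part2} guarantees global asymptotic stability of the constant off-time loop if
\begin{equation}\label{eq:old}
\Vt\,\tau\ge \frac{4A^2}{m_1}+B .
\end{equation}
Here $\Vt$ and $\tau$ are the trigger voltage and time constant of the comparator, and $m_1$ is the slope of the current ramp. The constants $A$ and $B$ bound the interference and its integral over any interval. The proof is given in \cite{noteC}.

Condition \eqref{eq:old} treats the input stage as a linear transconductor driving a pure capacitor. The circuit described in \cite{part2} is a differential pair, which saturates at its tail current and has a finite output resistance. Both \cite{part2} and the revised note \cite{noteC} substitute the largest small-signal transconductance and regard this as the worst case, because it gives the shortest delay. We show that it is not the worst case, and we analyze the nonlinear, leaky stage directly.

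The results are: (i)~the exact worst-case gain of such a comparator under an amplitude bound, and hence the stability boundary, with or without slope compensation and at fixed or variable frequency (Theorem~\ref{th:main}); (ii)~a sufficient condition that also uses $B$ and contains \eqref{eq:old} as a special case (Theorem~\ref{th:B}); (iii)~explicit limits due to saturation and leakage (Corollaries~\ref{co:sat} and~\ref{co:leak}); and (iv)~a necessary and sufficient condition for low-pass filter conditioning (Theorem~\ref{th:filter}), for which \cite[Theorem~2]{part2} and its revision \cite{noteF} give sufficient conditions.

Closed-form local conditions for subharmonic oscillation without interference were obtained by Fang \cite{fang}. Continuity of firing times in the related integrate-and-fire models is studied in \cite{ms}. Comparator modeling for converters is also the subject of \cite{qian}, which we know only through its citation in \cite{noteC}. Our proofs use the reflection formula of Skorokhod \cite{sk}, the differentiation of a maximum in the manner of Danskin \cite{danskin}, and the idea of proving convergence by excluding period two \cite{coppel}.

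Section~\ref{sec:design} states the models and criteria. Section~\ref{sec:results} draws design consequences and compares them with earlier criteria. Section~\ref{sec:conc} concludes, and the proofs are in the appendices.

\section{Stability of Control Conditioning Methods}\label{sec:design}
\subsection{Current Control Loop and Interference}
Inductor currents and slopes are expressed as voltages at the sensor output. As in \cite{part2}, conduction is continuous, and the rising and falling slopes $m_1$ and $m_2$ are constant. Let $b[n]=I_c-i_v[n]$ be the difference between the constant command and the valley current. Then
\begin{equation}\label{eq:loop}
b[n+1]=b[n]-m\,(t_{\text{on}}[n]-\Ton),
\end{equation}
where $\Ton$ is the steady-state on time. We have $m=m_1$ for constant off-time control and $m=m_1+m_2$ for fixed-frequency control. The loop is \emph{globally asymptotically stable} (GAS) if \eqref{eq:loop} has a Lyapunov stable equilibrium that attracts every initial state.

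\begin{definition}
An \emph{interference of amplitude at most $A$}, with $A>0$, is a continuous function $w:\mathbb R\to[-A,A]$ of the time since turn-on, the same in every cycle. It is \emph{regular} if its Fourier transform $W$ is smooth and has compact support not containing zero.
\end{definition}

Regular interference is band-limited and has no dc component, as \cite[Definition~2]{part1} requires. Our stability guarantees do not need regularity. Our destabilizing waveforms are regular, but their frequency band is not prescribed in advance.

\subsection{Comparator-Overdrive-Delay Conditioning}
Let $m_s\ge0$ be the compensation slope and $M=m_1+m_s$. The input stage has transconductance characteristic $g$, capacitance $C$, and output resistance $R\in(0,\infty]$. Its voltage is reset to zero at turn-on, is clamped from below at zero, and otherwise obeys
\begin{equation}\label{eq:node}
C\dot V=g\big(Mt+w(t)-b\big)-V/R .
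\end{equation}
The comparator latches when $V$ first reaches $\Vt>0$. The on time is this instant plus a fixed delay $T_d$. It may be clipped to any interval that has $\Ton$ in its interior.

\begin{definition}\label{def:g}
The comparator is \emph{admissible} if $g$ is odd and continuously differentiable, $g'$ is nonnegative and log-concave, $G\triangleq g'(0)>0$, and
\[
I_R\triangleq \Vt/R<I_T\triangleq g(\infty)\le\infty .
\]
\end{definition}

In particular, $g'$ is nonincreasing on $[0,\infty)$. The conditions on $g$ hold for the linear stage $g(v)=Gv$ and the bipolar pair $g(v)=I_T\tanh(v/2V_T)$. They also hold for the square-law MOS pair \cite{razavi}, where $g=I_T\,y\sqrt{1-y^2/4}$ with $y=v/\Vov$ for $|y|\le\sqrt2$, and $g=\pm I_T$ beyond. Indeed, for that pair $\ln(g'/G)=-\sum_{n\ge1}(2^{-n}-4^{-n}/2)\,y^{2n}/n$ is concave. The model behind \eqref{eq:old} is the linear stage with $R=\infty$ and $\tau=C/G$.

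We measure time by the ramp height $x=Mt$ and put
\begin{equation}
k=MC\Vt,\qquad \lambda=\frac1{MRC},\qquad \sigma=\frac{2M}{m},
\end{equation}
so that $\lambda k=I_R$. Let $X(b)$ be the value of $x$ at which the comparator latches. An equilibrium is a solution of $X(b)=X^*$, where $X^*=M(\Ton-T_d)$.

Under infinite overdrive the comparator latches at $X_\infty$, given by $I_T\int_0^{X_\infty}e^{-\lambda u}du=k$, with $X_\infty=0$ if $I_T=\infty$. We assume throughout that $X^*>X_\infty$, that is, that the required on time exceeds the shortest possible delay. The delay $D$ on a clean ramp is defined by
\begin{equation}\label{eq:D}
\int_0^D e^{-\lambda(D-u)}g(u)\,du=k .
\end{equation}

When the clean overdrive is $u$, the actual overdrive lies in $[u-A,u+A]$. The worst case turns out to come from the \emph{plateau waveforms}
\begin{equation}
v_c(u)=\min\{u+A,\ \max\{c,\ u-A\}\},\quad 0\le c\le D .
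\end{equation}
Each follows the upper envelope, holds at the level $c$, and then follows the lower envelope. Define $Y_c$ and $N_c$ by
\begin{align}
k&=\int_{-A}^{Y_c}e^{-\lambda(Y_c-u)}g(v_c(u))\,du,\label{eq:Y}\\
N_c&=\int_{-A}^{Y_c}e^{-\lambda(Y_c-u)}g'(v_c(u))\,du .
\end{align}
Because $g(v_c)$ is nondecreasing, the integral in \eqref{eq:Y} increases strictly with its endpoint once it is positive, and it eventually exceeds $k$. Hence $Y_c$ is unique and continuous in $c$. It falls from $Y_0=D+A$ to $Y_D=D-A$. The \emph{worst-case gain} is
\begin{equation}\label{eq:Gamma}
\Gamma=\max_{0\le c\le D}\ \frac{N_c}{g(Y_c-A)-I_R}
\end{equation}
if $g(D-2A)>I_R$, and $\Gamma=\infty$ otherwise.

\begin{theorem}\label{th:main}
Consider the loop \eqref{eq:loop} with an admissible comparator and interference of amplitude at most $A$.

(a) The supremum of the Lipschitz constant of $X$ over all such interference equals $\Gamma$.

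(b) If $\Gamma<\sigma$, the loop is GAS for every such interference. The fractional overshoot of the valley current after a command step is at most $\max\{2\Gamma/\sigma-1,0\}$.

(c) If $\Gamma>\sigma$ and
\begin{equation}\label{eq:long}
X^*>D+2A,
\end{equation}
then the loop is not GAS for some regular interference of amplitude at most $A$. When $\sigma>1$, the interference can be chosen so that the loop has no equilibrium or has an orbit of period two.
\end{theorem}

The proof is in Appendix~\ref{ap:main}. Condition \eqref{eq:long} says that the on time exceeds the longest possible interval from the first threshold crossing to turn-off. We make no stability claim when $\Gamma=\sigma$.

A plateau is harmful because it keeps the pair in its high-gain region, where the accumulated charge is most sensitive to $b$. If the interference then sits at $-A$ at the moment of latching, the node crosses $\Vt$ as slowly as possible. The numerator and denominator of \eqref{eq:Gamma} measure these two effects.

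A bound on the integral of the interference can relax the requirement on the comparator.

\begin{theorem}\label{th:B}
Let the comparator be admissible, with $\sigma>1$ and $2AG+\sigma I_R<(\sigma-1)I_T$. Put
\begin{align*}
z(a)&=g^{-1}\!\left(\frac{Ga+\sigma I_R}{\sigma-1}\right),\\
Q&=\max_{0\le a\le2A}\left\{\frac{z(a)^2}{2}+Az(a)+Aa-\frac1G\int_0^a g(v)\,dv\right\}.
\end{align*}
If $\Vt C/G\ge Q/M+B$, the loop is GAS for every interference of amplitude at most $A$ that satisfies $|\int_{t_1}^{t_2}w\,dt|\le B$ for all $t_1,t_2$.
\end{theorem}

The proof is in Appendix~\ref{ap:B}. For a linear, lossless stage under constant off-time control with $m_s=0$, we have $\sigma=2$, $z(a)=a$ and $Q=4A^2$. This is \eqref{eq:old}. We do not claim that Theorem~\ref{th:B} is sharp.

\subsection{Low-Pass Filter Conditioning}
Now take constant off-time control with $m_s=0$ and an ideal comparator. The sensor output passes through a filter with impulse response $h(t)=e^{-t/\tau_f}/\tau_f$, $t\ge0$. We use the filter equations of \cite{part2,noteF}. The filter input is zero during the off time, and the on interval ends when the filter output reaches $I_c>0$. Each on interval therefore starts with the filter at $I_c-J$, where
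\[
J=(1-e^{-\Toff/\tau_f})\,I_c .
\]
The first crossing is latched, and the on time is not clipped. Frequency information enters through a bound $|h*w|\le F$ on the whole line, with $0<F\le A$. The choice $F=A$ imposes no constraint.

\begin{theorem}\label{th:filter}
Let $T=\Ton/\tau_f$. The filtered loop is GAS for every interference of amplitude at most $A$ with $|h*w|\le F$ if and only if
\begin{equation}\label{eq:filter}
A+\min\Big\{A,\,F\coth\frac T2\Big\}\le\frac{m_1\tau_f(\sinh T-T)+J}{e^T-1}.
\end{equation}
If \eqref{eq:filter} fails, some regular interference in this class leaves the loop without a stable equilibrium.
\end{theorem}

The proof is in Appendix~\ref{ap:filter}. It shows that, for this class, worst-case local stability already implies global stability. The on time need not depend continuously on the state.

\section{Design Results}\label{sec:results}
\subsection{Limit Due to Saturation}
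\begin{corollary}\label{co:sat}
Let the comparator be admissible with $I_T<\infty$, and put
\begin{equation}
A_{\max}=\frac{(\sigma-1)I_T}{2G}.
\end{equation}

(a) As $C\to\infty$ with $g,R,\Vt,M,A$ fixed, $\Gamma\to1+2AG/I_T$. Hence, for all large $C$, $\Gamma<\sigma$ if $A<A_{\max}$ and $\Gamma>\sigma$ if $A>A_{\max}$.

(b) If $R=\infty$ and $A>A_{\max}$, then $\Gamma>\sigma$ for every $C$ and $\Vt$.

(c) Take the MOS pair with $R=\infty$, $\sigma=2$ and $A>A_{\max}$. There is a single regular waveform of amplitude at most $A$ such that, for every large $C$ and every operating point satisfying \eqref{eq:long}, the loop is not GAS for some time shift of that waveform.
\end{corollary}

Time shifts do not change $|W|$, so the right side of \eqref{eq:old} is constant in (c), while its left side grows with $C$. Thus \eqref{eq:old} can hold with any margin and still fail to guarantee stability for a saturating comparator.

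For constant off-time control, $A_{\max}=(\frac12+m_s/m_1)I_T/G$. Without slope compensation, this is $\Vov/2$ for the MOS pair. For the bipolar pair it is $V_T$, about $26$\,mV at room temperature. Reducing the tail current lengthens the delay but does not raise either limit. Slope compensation does raise it.

\subsection{Limit Due to Leakage}
\begin{corollary}\label{co:leak}
Take a linear stage with $R<\infty$ under constant off-time control with $m_s=0$. Put $\nu=4A/(m_1RC)$ and $\tau=C/G$. Then $\Gamma<\sigma$ if and only if
\begin{equation}\label{eq:leak}
\nu<1\quad\text{and}\quad \Vt\tau>m_1(RC)^2\big[-\ln(1-\nu)-\nu\big].
\end{equation}
If $\nu\ge1$, then $\Gamma>\sigma$ for every $\Vt$ and $G$.
\end{corollary}

The threshold in \eqref{eq:leak} equals $(8A^2/m_1)(1+2\nu/3+\cdots)$. It increases with the leakage and diverges as $RC$ falls to $4A/m_1$. Both corollaries are proven in Appendix~\ref{ap:cor}.

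\subsection{Comparing the Filter Criteria}
Measure currents in units of $m_1\tau_f$. The criterion of \cite[Theorem~2]{noteF} is
\begin{equation}\label{eq:oldF}
\frac{d\,I_{\max}}{(1-d)^2}+\frac{A}{1-d}+\frac{(1+d^2)F}{(1-d)^2}<\frac12 .
\end{equation}
Here $d=e^{-\Ton^{\min}/\tau_f}\ge e^{-T}$, and $I_{\max}\ge T$ bounds the inductor current. Also $A=\frac1{2\pi}\int|W|$ and $F=A/\sqrt{1+\omega_l^2\tau_f^2}$, where $\omega_l$ is the lowest interference frequency. These two numbers bound $|w|$ and $|h*w|$.

The left side of \eqref{eq:oldF} increases with $d$, so the inequality also holds at $d=e^{-T}$. Multiplying it by $1-d$ and adding $Fd<d$ gives
\[
A+F\coth\frac T2<\frac{1+d}2-\frac{dT}{1-d}=\frac{\sinh T-T}{e^T-1}.
\]
Every design accepted by \eqref{eq:oldF} therefore satisfies \eqref{eq:filter}.

A large current makes \eqref{eq:oldF} harder to meet, whereas a large command enlarges the true margin in \eqref{eq:filter}. For example, let $\tau_f=\Ton=\Toff$ and $I_c=4m_1\Ton$. Both \eqref{eq:oldF} and \cite[Theorem~2]{part2} then fail even at $A=0$. Theorem~\ref{th:filter} gives global stability for all $A\le0.78\,m_1\Ton$, whatever the spectrum.

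\section{Conclusion}\label{sec:conc}
We found the exact worst-case gain of a saturating, leaky comparator under amplitude-bounded interference that repeats every cycle. When the on time exceeds the worst-case delay, this gain decides global stability, apart from the case of equality. We also extended the criterion of Cui and Avestruz to these comparators and gave an exact criterion for the first-order filter. The results concern the stated models and have not been tested in hardware. The exact boundary for a nonlinear comparator with a prescribed interference band remains open.

\appendices
\section{Proof of Theorem \ref{th:main}}\label{ap:main}
Regard $w$ as a function of $x$, and let $q=MCV$. The reflection formula, applied to $e^{\lambda x}q$, solves the clamped equation \eqref{eq:node}:
\begin{align}
q(x,b)&=\max_{0\le s\le x}H(s,x,b),\label{eq:q}\\
H(s,x,b)&=\int_s^xe^{-\lambda(x-u)}g(u+w(u)-b)\,du.\nonumber
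\end{align}
Thus $q$ is continuous, and $X(b)=\min\{x:q(x,b)=k\}$ is finite and nondecreasing in $b$.

For a given $b$, write $X=X(b)$. Let $\mathcal S\subset[0,X)$ be the compact set of maximizers in \eqref{eq:q} at $x=X$. For $s\in\mathcal S$, the partial derivatives of $H$ at $(s,X,b)$ are $H_x=P$ and $H_b=-N(s)$, where
\begin{align*}
P&=g(X+w(X)-b)-I_R,\\
N(s)&=\int_s^Xe^{-\lambda(X-u)}g'(u+w(u)-b)\,du .
\end{align*}

\begin{lemma}\label{le:slope}
If $P>0$, then $X(\cdot)$ is continuous at $b$, and
\[
\limsup_{b'\to b}\frac{X(b')-X(b)}{b'-b}=\max_{s\in\mathcal S}\frac{N(s)}P .
\]
\end{lemma}
\begin{proof}
We have $q(x,b)<k$ for $x<X$. Since $P>0$, we have $q(x,b)>k$ just after $X$. Continuity of $q$ gives $X(b')\to X$.

Let $b_1<b_2$ be $b$ and $b'$ in increasing order, and let $X_i=X(b_i)$. If $s_1$ is a maximizer for $(X_1,b_1)$, then
\[
H(s_1,X_2,b_2)\le k=H(s_1,X_1,b_1).
\]
By the mean value theorem, $H_x\,(X_2-X_1)\le-H_b\,(b_2-b_1)$ at an intermediate point. As $b'\to b$, every limit point of $s_1$ lies in $\mathcal S$. This proves the upper bound.

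Conversely, fix $s\in\mathcal S$ and let $b'\uparrow b$. Eventually $X(b')>s$, so $H(s,X(b'),b')\le k=H(s,X,b)$. The mean value theorem now gives the lower bound $N(s)/P$.
\end{proof}

In the next two lemmas we move the origin of $x$ to $b$. Integration then starts at $u=-b$, the overdrive $v(u)$ lies in $[u-A,u+A]$, and latching occurs at $Y=X-b$. We write $\rho(u)=e^{-\lambda(Y-u)}$. Every maximizer satisfies $s\ge-A$, because $v(u)<0$ for $u<-A$.

Integration by parts in \eqref{eq:D} gives
\begin{equation}\label{eq:id1}
\int_0^De^{-\lambda(D-u)}g'(u)\,du=g(D)-I_R .
\end{equation}
Likewise, \eqref{eq:Y} gives
\[
\int_{-A}^{Y_c}e^{-\lambda(Y_c-u)}g'(v_c)\,v_c'\,du=g(v_c(Y_c))-I_R>0 .
\]
Since $v_c'$ is $0$ on the plateau and $1$ elsewhere,
\begin{multline}\label{eq:id2}
N_c=g(v_c(Y_c))-I_R\\
+g'(c)\int_{c-A}^{\min\{c+A,Y_c\}}e^{-\lambda(Y_c-u)}du .
\end{multline}
In particular, $\Gamma\ge1$.

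\begin{lemma}\label{le:upper}
If $\Gamma<\infty$, then $P>0$ and $N(s)\le\Gamma P$ for all $w$, $b$ and $s\in\mathcal S$.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:early}
k=\int_s^Y\rho\,g(v)\,du\le\int_{-A}^Y\rho\,g(u+A)\,du .
\end{equation}
Hence $Y\ge D-A$, and $P\ge g(Y-A)-I_R>0$. There are three cases.

\emph{Case 1: $D-A<Y\le D+A$.} Choose $c$ with $Y_c=Y$. Then $g'(c)>0$. Otherwise $g$ would be constant on $[c,\infty)$, which would give $g(v_c(u))=g(u+A)$ and $Y_c=D-A$.

Let $-\mu\le0$ be the right derivative of $\ln g'$ at $c$, and put $L=g'+\mu g$. On the interval where $g'>0$, the function $L$ is locally Lipschitz, with $L'=g'\cdot((\ln g')'+\mu)$ almost everywhere. On each side of that interval, $L$ is constant. By log-concavity, $L$ is therefore nondecreasing up to $c$ and nonincreasing after $c$.

The point of $[u-A,u+A]$ nearest to $c$ is $v_c(u)$, so $L(v(u))\le L(v_c(u))$. Also $L(v_c(u))\ge0$ for $u\ge-A$. Therefore
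\[
N(s)+\mu k=\int_s^Y\rho L(v)\le\int_{-A}^Y\rho L(v_c)=N_c+\mu k,
\]
and $N(s)\le N_c\le\Gamma P$.

\emph{Case 2: $Y=D-A$.} Equality holds in \eqref{eq:early}, so $s=-A$ and $g(v(u))=g(u+A)$ on $[s,Y]$. The function $g$ is injective except where $g'=0$, so $g'(v(u))=g'(u+A)$ as well. Hence $N(s)=N_D\le\Gamma P$.

\emph{Case 3: $Y>D+A$.} Here $\int_{Y-D}^Y\rho\,g(u-A)\,du>k$. By \eqref{eq:q}, integration must then have started after $Y-D$, so $s>Y-D$. On $[s,Y]$ we have $v(u)\ge u-(Y-D)\ge0$. Since $g'$ is nonincreasing on $[0,\infty)$, \eqref{eq:id1} gives $N(s)\le g(D)-I_R\le P$.
\end{proof}

\begin{lemma}\label{le:lower}
For each $\gamma<\Gamma$, some interference of amplitude at most $A$ has $P>0$ and $\max_{\mathcal S}N(s)/P>\gamma$ at $b=2A$.
\end{lemma}
\begin{proof}
Take $c\in[0,D]$ and $z\in[Y_c-A,v_c(Y_c)]$ with $g(z)>I_R$. The line $\ell(u)=z+u-Y_c$ lies between the two envelopes. Because $v_c$ is $1$-Lipschitz, $\ell\le v_c$ for $u\le Y_c$.

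For $0<\epsilon<z$, let $v=v_c$ up to $Y_c-\epsilon$ and $v=\ell$ from $Y_c$ on. In between, pass continuously from one to the other by convex combinations. Then $v<0$ before $-A$ and $v\ge0$ afterward, so $s=-A$ is a maximizer.

Since $v\le v_c$ up to $Y_c$, we have $Y\ge Y_c$, and the value of $q$ at $Y_c$ is $k-O(\epsilon)$. From there until latching, $q$ rises at a rate of at least $g(z)-I_R$. As $\epsilon\to0$, it follows that
\[
Y\to Y_c,\qquad P\to g(z)-I_R,\qquad N(-A)\to N_c .
\]
If $\Gamma<\infty$, take the maximizing $c$ and $z=Y_c-A$. If $\Gamma=\infty$, take $c=D$ and let $z$ decrease to $g^{-1}(I_R)$, which lies in $[D-2A,D)$.
\end{proof}

A continuous function whose upper derivative is everywhere at most $\Gamma$ has all chord slopes at most $\Gamma$. Lemmas~\ref{le:slope}--\ref{le:lower} therefore prove part (a). We now return to the original origin of $x$.

\begin{lemma}\label{le:gas}
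If $N(s)<\sigma P$ for every $b$ and every $s\in\mathcal S$, the loop is GAS.
\end{lemma}
\begin{proof}
The hypothesis implies $P>0$. By Lemma~\ref{le:slope}, $X$ is continuous and $\sigma b-X(b)$ is strictly increasing. The limits of $X$ at $-\infty$ and $+\infty$ are $X_\infty$ and $\infty$. Hence $X(b^*)=X^*$ for some $b^*$.

Suppose $X(b_1)=X(b_2)=X^*$ with $b_1<b_2$, and let $s$ be a maximizer for $b_2$. Then $H(s,X^*,b_1)\le H(s,X^*,b_2)$, which forces the two integrands to agree. So $g(u+w(u)-b_2)=I_T$ throughout $[s,X^*]$. A maximizer $s>0$ has zero overdrive, so $s=0$. This gives $X^*=X_\infty$, which is excluded. Thus $b^*$ is unique.

For $b[n]\ne b^*$, it follows that
\[
b[n+1]-b^*=(1-\theta)(b[n]-b^*),\qquad0<\theta<m\sigma/M=2 .
\]
Clipping can reduce $\theta$, but leaves it positive. The map \eqref{eq:loop} is continuous, and $|b-b^*|$ is a radially unbounded strict Lyapunov function.
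\end{proof}

Lemmas~\ref{le:upper} and~\ref{le:gas} prove stability in part (b). By part (a), $\theta\le2\Gamma/\sigma$. Since $|b[n]-b^*|$ decreases, this gives the overshoot bound.

It remains to prove (c). If $\sigma\le1$, take $w=0$. Then $X(b)=b+D$ near the equilibrium, and the pole is $1-2/\sigma\le-1$. Assume from now on that $\sigma>1$.

Let $\tilde X(b)$ be the latching point when integration starts at $-\infty$. It has the following properties:
\begin{itemize}
\item it is nondecreasing and equals $X(b)$ for $b\ge A$;
\item $|\tilde X(b)-b-D|\le A$, by comparison with the envelopes;
\item it depends on $w$ only on $[b-A,b+D+A]$;
\item delaying $w$ by $a$ replaces it by $\tilde X(b-a)+a$.
\end{itemize}
By Lemmas~\ref{le:slope} and~\ref{le:lower}, for some $w$ the function $\tilde X$ has a chord of slope greater than $\sigma$, over some $[b_1,b_2]$.

We may take $w$ regular. Every continuous real function of compact support is a uniform limit of functions with transform in $C_c^\infty(\mathbb R\setminus\{0\})$. To see this, mollify it, approximate its transform in $L^1$, and take real parts. So we may cut off $w$ far away, shrink it slightly, and approximate it. This yields a regular $w_1$ of amplitude at most $A$, within $\eta$ of $w$ on any given bounded interval. By monotonicity,
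\[
\tilde X_{w_1}(b_2+\eta)\ge\tilde X_w(b_2),\qquad \tilde X_{w_1}(b_1-\eta)\le\tilde X_w(b_1).
\]
A chord steeper than $\sigma$ therefore survives for small $\eta$.

If $\tilde X$ is discontinuous, its range omits a value. Shift $w$ so that this value is $X^*$. For $b<A$ we have $X(b)\le X(A)\le D+2A<X^*$. The loop then has no equilibrium.

If $\tilde X$ is continuous, let $\delta=(b_2-b_1)/j$ for a large integer $j$, where $[b_1,b_2]$ carries the steep chord. The function $\tilde X(b+\delta)-\tilde X(b)-\sigma\delta$ is positive somewhere. It is also negative somewhere, because $\tilde X(b)-b$ is bounded and $\sigma>1$. So it vanishes at some $\beta$. Shift $w$, and $\beta$ with it, so that
\[
\tilde X(\beta)=X^*-\sigma\delta/2,\qquad\tilde X(\beta+\delta)=X^*+\sigma\delta/2 .
\]
For small $\delta$, \eqref{eq:long} gives $\beta>A$, and neither on time is clipped. Since $m\sigma/(2M)=1$, the map \eqref{eq:loop} exchanges $\beta$ and $\beta+\delta$. \qed

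\section{Proof of Theorem \ref{th:B}}\label{ap:B}
The use of $B$ below follows the treatment of the linear, lossless stage in \cite{noteC}. By Lemma~\ref{le:gas}, it suffices to rule out $N(s)\ge\sigma P$. Suppose that this holds for some $b$ and $s\in\mathcal S$. Move the origin to $b$ as before, and put $a=\max\{A-s,0\}\in[0,2A]$.

If $Y\ge A$, use $g'(v)\le G$ for $u\le A$ and $g'(v)\le g'(u-A)$ for $u\ge A$. This gives
\begin{equation}\label{eq:chain}
\sigma\big(g(Y-A)-I_R\big)\le\sigma P\le N(s)\le Ga+g(Y-A).
\end{equation}
Hence $Y\le A+z(a)$, and this is trivial if $Y<A$. Also $Y>s\ge-A$.

The weighted integral of $g(v)$ over each initial part of $[s,Y]$ is nonnegative, since otherwise a later start would beat $s$. Leakage therefore only removes charge, and $k\le\int_s^Yg(v)\,du$.

The function $g(v)-Gv$ is nonincreasing and vanishes at zero. It is thus at most $G(A-u)-g(A-u)$ for $u\le A$, and at most zero for $u\ge A$. Consequently,
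\begin{align*}
\frac kG&\le\frac{Y^2-s^2}2+\int_s^Y(v-u)\,du+\frac{a^2}2-\frac1G\int_0^ag\\
&\le\frac{(A+z(a))^2-(A-a)^2+a^2}2+MB-\frac1G\int_0^ag\\
&\le Q+MB .
\end{align*}
The second inequality is strict if $Y<A+z(a)$. If $Y=A+z(a)$, equality holds throughout \eqref{eq:chain}, so $v(Y)-Y=-A$. The integral of $v-u$ is then decreasing at $Y$, so it is strictly below its bound $MB$. In both cases $k/G<Q+MB$, contrary to the hypothesis. \qed

\section{Proofs of the Corollaries}\label{ap:cor}
\begin{proof}[Proof of Corollary~\ref{co:sat}]
(a) As $C\to\infty$, we have $\lambda\to0$ and $D\ge k/I_T\to\infty$. Hence $g(Y_c-A)$ and $g(v_c(Y_c))$ tend to $I_T$ uniformly in $c$. The weight in \eqref{eq:id1} differs from $e^{-\lambda D}$ by at most $\min\{1,\lambda u\}$. Dominated convergence therefore gives $I_Te^{-\lambda D}\to I_T-I_R$.

The weight in \eqref{eq:id2} differs from $e^{-\lambda D}$ by at most $\lambda(c+2A)$, and $(c+2A)g'(c)\le I_T+2AG$. The last term of \eqref{eq:id2} is thus at most $2AGe^{-\lambda D}+O(\lambda)$, uniformly in $c$. At $c=0$ it equals $2AGe^{-\lambda D}+O(\lambda)$. Substitution in \eqref{eq:Gamma} gives the limit.

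(b) For $\lambda=0$, the choice $c=0$ gives $\Gamma\ge1+2AG/g(D)\ge1+2AG/I_T>\sigma$.

(c) Fix $C$ so that $D\ge\sqrt2\Vov+2A$. By (b) and Appendix~\ref{ap:main}, some regular $w$ gives $\tilde X$ a chord steeper than $\sigma$. At and after latching, the overdrive is at least $D-2A$, so the pair is saturated. Increasing $C$ therefore adds the same constant to $\tilde X(b)$ for every $b$. The steep chord persists, and the last two paragraphs of Appendix~\ref{ap:main} use only time shifts of $w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:leak}]
Let $E=(1-e^{-\lambda D})/\lambda$. By \eqref{eq:id1}, $GD-I_R=GE$, so $\Gamma=\infty$ if $E\le2A$. Otherwise put $y=Y_c-D+A\ge0$. The denominator in \eqref{eq:Gamma} is $G(E-2A+y)$. The numerator is at most $G(E+y)$, with equality at $y=0$. Hence $\Gamma=E/(E-2A)$.

Thus $\Gamma<2$ exactly when $\lambda E>4A\lambda=\nu$, and $\Gamma>2$ when $\lambda E<\nu$. Now $\lambda E<1$, and
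\[
m_1\Vt\tau=\frac kG=\frac{D-E}\lambda=\frac{-\ln(1-\lambda E)-\lambda E}{\lambda^2}
\]
is increasing in $E$. Both claims follow.
\end{proof}

\section{Proof of Theorem \ref{th:filter}}\label{ap:filter}
Choose units with $\tau_f=m_1=1$. Solving the filter equation shows that its output minus $I_c$ equals $(1-e^{-t})(\Psi(t)-b)$, where
\begin{gather*}
\Psi(t)=\frac t2+r(t)-1-\frac J{e^t-1}+\bar w(t),\\
r(t)=\frac t2\coth\frac t2,\qquad\bar w(t)=\frac1{e^t-1}\int_0^te^uw(u)\,du .
\end{gather*}
The function $\Psi$ is continuous and tends to $-\infty$ at $0$ and to $+\infty$ at $\infty$. Every orbit satisfies
\begin{equation}\label{eq:orbit}
b_n=\Psi(t_n),\qquad b_{n+1}=b_n-(t_n-T).
\end{equation}

With $y=h*w$, we have $\bar w(t)=(y(t)-e^{-t}y(0))/(1-e^{-t})$. Hence $\bar w(t)\le\min\{A,F\coth(t/2)\}$. Also,
\[
r'(t)=\frac{\sinh t-t}{2(\cosh t-1)}\in\Big(0,\frac12\Big).
\]
Define
\begin{align*}
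f(t)&=A+\min\{A,F\coth(t/2)\}-J/(e^t-1),\\
K&=(\sinh T-T)/(e^T-1)=(1-e^{-T})\,r'(T).
\end{align*}
Then \eqref{eq:filter} reads $f(T)\le K$.

\begin{lemma}\label{le:filter}
Let $f(T)\le K$, $0\le\alpha<T$, $\beta\ge0$ and $\alpha+\beta>0$. Then
\[
\Psi(T+\beta)-\Psi(T-\alpha)>\min\{\alpha,\beta\}.
\]
\end{lemma}
\begin{proof}
Put $t_1=T-\alpha$, $t_2=T+\beta$ and $p=\alpha/T$.

\emph{Step 1: $f(t_1)\le(1+p)K$.} The function $a=f-A$ is at most $A$, and it is the minimum of
\[
a_1(t)=A-\frac J{e^t-1},\quad a_2(t)=\frac J2+\Big(F-\frac J2\Big)\coth\frac t2 .
\]
If $a(T)=a_1(T)$ or $J\ge2F$, a branch active at $T$ is nondecreasing, so $f(t_1)\le f(T)$. Otherwise $a(T)=a_2(T)>0$, and $t\,a_2(t)$ is increasing. Then $(1-p)a(t_1)\le a(T)$. This gives $a(t_1)\le a(T)+pA$, and so $f(t_1)\le(1+p)f(T)$.

\emph{Step 2: reduction to $\beta=\alpha$.} Let $\kappa=1-(e^{t_1}-1)/(e^{t_2}-1)$. Then
\begin{gather*}
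\bar w(t_2)\ge(1-\kappa)\bar w(t_1)-\kappa A,\\
\frac1{e^{t_1}-1}-\frac1{e^{t_2}-1}=\frac\kappa{e^{t_1}-1}.
\end{gather*}
By Step 1, $\Psi(t_2)-\Psi(t_1)-\min\{\alpha,\beta\}$ is therefore at least
\[
Z(\beta)=r(t_2)-r(t_1)+\tfrac12|\alpha-\beta|-(1+p)K\kappa .
\]
Convexity gives $e^{t_1}-1\le(1-p)(e^T-1)$, and so
\[
0<\frac{\partial\kappa}{\partial\beta}=\frac{e^{t_1}-1}{(e^{t_2}-1)(1-e^{-t_2})}\le\frac{1-p}{1-e^{-T}}.
\]
For $\beta<\alpha$ we get $Z'<r'(t_2)-\frac12<0$. For $\beta>\alpha$ we get $Z'>\frac12-(1-p^2)r'(T)>0$. Thus $Z$ has a strict minimum at $\beta=\alpha$. If $\alpha=0$, this minimum is zero and the lemma follows.

\emph{Step 3: $Z(\alpha)>0$ for $\alpha>0$.} Let $S(t)=\sinh t/t$. At $\beta=\alpha$,
\[
r(t_2)-r(t_1)=\frac{\alpha\sinh T-T\sinh\alpha}{\cosh T-\cosh\alpha},\quad \kappa=\frac{2e^T\sinh\alpha}{e^{t_2}-1}.
\]
Since $2e^T(\cosh T-\cosh\alpha)=(e^{t_1}-1)(e^{t_2}-1)$,
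\begin{equation}\label{eq:ratio}
\frac{r(t_2)-r(t_1)}\kappa=\frac{T\,[S(T)-S(\alpha)]}{S(\alpha)\,(e^{t_1}-1)} .
\end{equation}
The power series of $S$ gives $S(\alpha)-1\le p^2(S(T)-1)$. So the numerator is at least $(1-p^2)(\sinh T-T)$.

The function $S(t)=\frac12\int_{-1}^1e^{tu}du$ is log-convex with $S(0)=1$. Hence $S(\alpha/2)S(t_1/2)\le S(T/2)$. The denominator is therefore
\begin{multline*}
\cosh(\alpha/2)\,S(\alpha/2)\,t_1e^{t_1/2}S(t_1/2)\\
<t_1e^{T/2}S(T/2)=(1-p)(e^T-1).
\end{multline*}
So \eqref{eq:ratio} exceeds $(1+p)K$, as required.
\end{proof}

\emph{Sufficiency.} Put $b^*=\Psi(T)$ and $\xi_n=b_n-b^*$. By Lemma~\ref{le:filter} with $\alpha=0$ or $\beta=0$, the difference $\Psi(t)-b^*$ has the sign of $t-T$. Thus $b^*$ is an equilibrium, and every step of \eqref{eq:orbit} is directed toward it.

Let $n_1<n_2<\cdots$ be the indices with $\xi_n\xi_{n+1}<0$, and let $\delta_j=|t_{n_j}-T|$. Between sign changes $|\xi_n|$ does not increase. So $|\xi_{n_j}|+|\xi_n|\le\delta_j$ for $n_j<n\le n_{j+1}$, and for all $n>n_j$ if $n_j$ is the last such index. The times $t_{n_j}$ and $t_{n_{j+1}}$ lie on opposite sides of $T$, so Lemma~\ref{le:filter} gives
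\begin{equation}\label{eq:cross}
\min\{\delta_j,\delta_{j+1}\}<|\Psi(t_{n_j})-\Psi(t_{n_{j+1}})|\le\delta_j .
\end{equation}
Hence $\delta_{j+1}<\delta_j$.

If there are finitely many sign changes, $b_n$ is eventually monotone and bounded. Then $t_n\to T$ and $b_n\to b^*$. If there are infinitely many, $\delta_j$ decreases to some $\delta<T$. Were $\delta>0$, \eqref{eq:cross} would give $\Psi(T+\delta)-\Psi(T-\delta)=\delta$, contrary to Lemma~\ref{le:filter}. So $\delta=0$, and again $b_n\to b^*$.

For Lyapunov stability, note that $|\xi_n|\le|\xi_0|$ up to $n_1$ and $|\xi_n|\le\delta_1$ afterward. Moreover $\Psi(t)\to b^*$ forces $t\to T$, so $\delta_1\to0$ as $\xi_0\to0$.

\emph{Necessity.} Suppose $f(T)>K$, and let $a_0=\min\{A,F\coth(T/2)\}$. Start from the waveform equal to $-F$ on $[-\ell,0)$, to $a_0$ on $[0,T]$, and to zero elsewhere. It has $\bar w(T)=a_0$. Since $a_0(1-e^{-T})-Fe^{-T}\le F$, it also has $|h*w|\le F+O(e^{-\ell})$.

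Alter it on a set of small measure so that it is continuous, compactly supported, bounded by $A$, and equal to $-A$ at $T$. Then shrink it slightly and approximate it uniformly, as in Appendix~\ref{ap:main}. For large $\ell$, this gives a regular member of the class with $\bar w(T)-w(T)$ arbitrarily close to $a_0+A$. For such a waveform,
\[
\Psi'(T)=\frac12+\frac{K+J/(e^T-1)+w(T)-\bar w(T)}{1-e^{-T}}<\frac12 .
\]
The choice $w=0$ gives $\Psi'(T)>\frac12$. Scaling $w$ down if necessary, we obtain $0<\Psi'(T)<\frac12$.

The only possible equilibrium is $b^*=\Psi(T)$. An orbit that stays close to it has small $t_n-T=b_n-b_{n+1}$. By \eqref{eq:orbit}, such an orbit satisfies
\[
\xi_{n+1}=\big(1-1/\Psi'(T)+o(1)\big)\,\xi_n .
\]
Since $1-1/\Psi'(T)<-1$, no orbit with $\xi_0\ne0$ can stay in a sufficiently small neighborhood of $b^*$. The loop has no stable equilibrium. \qed

\end{document}
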